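\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\epsilon_{M}}
\newcommand{\domek}{\rule{0.09in}{0.09in}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newenvironment{proof}{\noindent{\it Proof.}}{\ \domek\medskip}

\begin{document}
\title{\Large\bf Backward stable divided differences\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoktunowicz, Kosowski and Wr\'obel showed that all Newton coefficients on
$N+1$ complex knots, or the values at one point of all the successive
interpolating polynomials, can be computed in $O(N^2)$ operations with
componentwise backward error $O(N\eps)$. We give a deterministic algorithm
for the same problem whose cost is nearly linear in $N$. For data with
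$d$-bit mantissas and exponents bounded by $E$ it performs
$Nd^2\log^{O(1)}(NE)$ operations on numbers with $O(d+\log N)$-bit mantissas.
Barring overflow and underflow, each result is exact for function values with
relative perturbations at most $\eps+\eps^2$, where $\eps=2^{-d}$. The knots
are arbitrary distinct complex floating point numbers in any prescribed order.
The constants are large, so the gain in speed is asymptotic.
\end{abstract}

\noindent{\small\it AMS subject classification:} {\small 65D05, 65G50, 65Y20}

\section{Introduction}

This paper is concerned with the cost of computing divided differences in a
numerically stable way. We use the formulation of \cite{skw}, which treats
Newton coefficients and values of interpolating polynomials together.

\medskip
{\bf Problem I.} Given distinct knots $z_0,\dots,z_N\in\mathbb C$, values
$f_0,\dots,f_N\in\mathbb C$ and $z,t\in\mathbb C$, find
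\begin{equation}\label{p}
p_n(z;t)=\sum_{j=0}^n f_j\prod_{i=0,\;i\ne j}^n\frac{z-tz_i}{z_j-z_i},
\qquad n=0,1,\dots,N.
\end{equation}

The numbers $p_n(1;0)$ are the Newton coefficients, and $p_n(z;1)$ is the
value at $z$ of the interpolant on the first $n+1$ knots.

\begin{defi}
An algorithm for Problem I is numerically stable with constant $k_N$ if, for
every $n$, its result has the form
\begin{equation}\label{stab}
\tilde p_n(z;t)=\sum_{j=0}^n f_j(1+\delta_j^{(n)})
\prod_{i=0,\;i\ne j}^n\frac{z-tz_i}{z_j-z_i},
\qquad |\delta_j^{(n)}|\le k_N\eps .
\end{equation}
\end{defi}

The classical scheme of divided differences has $k_N=O(N)$ for monotonically
ordered real knots, by a result of Kie\l basi\'nski, but it can be unstable
otherwise (see \cite{skw}). The main theorem of Smoktunowicz, Kosowski and
Wr\'obel (\cite[Theorem 2]{skw}, see also \cite{swk}) needs no ordering. Their
Algorithm II takes $O(N^2)$ operations. To first order it has $k_N=5(N+1)$ for
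real data and $k_N=(8+2\sqrt2)(N+1)$ for complex data, provided that the
products $tz_j$ are computed exactly and differ from $z$. Higham
\cite{higham04} proved a similar bound for the modified Lagrange formula.
Later studies of divided differences \cite{camargo,khiar} also deal with
algorithms of quadratic cost.

Fast methods are known in other settings. In exact arithmetic the Newton
coefficients can be found in $O(N\log^2N)$ operations (see \cite{bs}), but the
error analyses of such product tree methods require a precision at least
proportional to $N$ (cf.\ \cite{ks,pt}). The fast multipole method \cite{gr}
speeds up the evaluation of one Lagrange interpolant \cite{dgr}. The closest
result is that of Imbach and Moroz \cite{im}, following \cite{moroz}. They
evaluate a polynomial given in the monomial basis at many points in nearly
linear time, with a small componentwise backward error. We know of no earlier
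subquadratic algorithm that satisfies (\ref{stab}) for general knots in
logarithmic precision. We construct one here.

Throughout, $\log$ means $\log_2$. The real and imaginary parts of the data
are binary floating point numbers with $d$-bit mantissas, and $\eps=2^{-d}$.
They are integer multiples of $2^{-E}$ of modulus less than $2^E$, where
$E\ge d$ is an integer. Put
\[
\lambda=\lceil\log((N+2)E)\rceil .
\]
An {\it operation} is an arithmetic operation, a comparison, taking an integer
part or accessing an exponent in floating point arithmetic with
$O(d+\log N)$-bit mantissas, or a step of a random access machine on
$O(\lambda)$-bit integers. Rounding is to nearest. As in \cite{skw}, overflow
and underflow are disregarded. Our result, proved as Theorems 1 and 2, is the
following.

\begin{quote}\it
For all such data, Algorithm III below solves Problem I in
$Nd^2\lambda^{O(1)}$ operations and is numerically stable with $k_N=1+\eps$.
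\end{quote}

Thus the cost is $N\log^{O(1)}N$ whenever the length of one input number is
polylogarithmic in $N$. The knots may be clustered in any way, and the two
assumptions on $tz_j$ are not needed. If $N\eps\le1$, which is the range where
the bound of \cite{skw} is informative, each mantissa fits in a fixed number of
machine words. The constant $1+\eps$ alone could be had by running
Algorithm II with guard digits; what is new is reaching it at nearly linear
cost.

Section 2 prepares the auxiliary algorithms and Section 3 describes the new
one. The error analysis is in Section 4. Section 5 bounds the cost by means of
logarithmic potential theory.

\section{Auxiliary algorithms}

If $z=tz_k$ for some $k$, take the least such $k$. Then $p_n(z;t)=f_kt^n$ for
$n\ge k$. We compute these values directly in the extended precision, round
them, and replace $N$ by $k-1$. So assume from now on that $z\ne tz_j$ for all
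$j$. As in \cite{skw}, we write $p_n(z;t)=A_nB_n$, where
\[
A_n=\prod_{i=0}^n(z-tz_i),\quad B_n=\sum_{j=0}^n b_j^{(n)},\quad
b_j^{(n)}=\frac{f_j}{(z-tz_j)\prod_{i\le n,\;i\ne j}(z_j-z_i)} .
\]
We put $b_j^{(n)}=0$ for $j>n$, and $M_n=\max_j|b_j^{(n)}|$.

Algorithm II updates every $b_j^{(n)}$ at every step $n$. We shall merge the
terms of nearby knots and update a group only occasionally. The difficulty is
that the terms may differ by factors exponential in $N$, and a term that is
negligible at one step may dominate at a later one.

We fix the parameters
\begin{equation}\label{par}
\begin{gathered}
H=\lceil\log(N+1)\rceil+2,\qquad K=2000H,\qquad D=200H,\\
\eta=\eps^2\,2^{-205H},\qquad q=2\log(32/\eta).
\end{gathered}
\end{equation}
We compute with $d'=Cq=O(d+\log N)$ bits, where $C$ is a sufficiently large
absolute constant. A sum of a bounded number of floating point numbers can be
found with relative error $O(2^{-d'})$, and hence with the correct sign, in
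$O(1)$ operations (Priest's doubly compensated summation,
\cite[Section 4.3]{higham}). Products of two real data are exact in $d'$ bits.
Therefore $z-tz_j$ is available with relative error $O(2^{-d'})$, and the
distance between two knots can be compared exactly with a power of two.

\subsection{A tree of disks and rings}

We arrange the knots as the leaves of a rooted tree. Its inner vertices are
called {\it cells}. A cell $v$ has a centre $c_v$, which is a knot, and radii
$r_v<R_v$. It is either a {\it disk}, with $r_v=0$, or a {\it ring}, with
$r_v>0$ and $R_v/r_v\ge16$. The nonzero radii are powers of two. Put
\[
U_v(\kappa)=\{x:\ r_v/\kappa\le|x-c_v|\le\kappa R_v\},\qquad
\Omega_v=\begin{cases}U_v(K)&\text{for a disk},\\
U_v((R_v/r_v)^K)&\text{for a ring}.\end{cases}
\]
For a leaf $v=z_j$ let $U_v(\kappa)=\{z_j\}$. We write $z_j\in v$ if $z_j$ is
a leaf of the subtree of $v$, and $n_v$ for the number of these knots. The
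height $h(v)$ is the largest number of vertices on a path from $v$ down to a
leaf.

Cells with holes are used to balance the tree in \cite{arya}, and the last
step below is the usual contraction of heavy paths \cite{st}. The additional
property we need is that the large sets $\Omega_v$ overlap little.

\begin{lemma}\label{tree}
In $N\lambda^{O(1)}$ operations one can build a tree such that, with
$\Lambda=\lambda^{O(1)}$,
\begin{itemize}
\item[\rm(a)] $U_w(8)\subset U_v(1)$ whenever $w$ is a child of $v$;
\item[\rm(b)] every point lies in $\Omega_v$ for at most $\Lambda$ cells $v$,
and every cell has at most $\Lambda$ children;
\item[\rm(c)] all heights are at most $H$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Squares.} The squares of generation $s\ge-E$ are the half-open squares
of side $\ell_s=32^{-s}$ with corners in $\ell_s(\mathbb Z+i\mathbb Z)$. We
consider only those that contain a knot, and we choose a knot $c_Q$ in each
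such square $Q$. Let $s(Q)$ be its generation and $\ell(Q)$ its side. Let $Q^*$
be the set of points within distance $4K\ell(Q)$ of $Q$ in the maximum norm,
and define the rank
\[
\rk Q=\lfloor\log\#\{j:z_j\in Q^*\}\rfloor .
\]
The rank does not increase on passing to a subsquare. Let $m_0$ be the least
power of two with $32^{m_0}\ge400K$. All squares of generation $E+m_0$ have
rank zero. Since $3K+(4K+1)/32\le4K$, we have
\begin{equation}\label{rank}
s(Q')>s(Q),\quad |c_{Q'}-c_Q|\le3K\ell(Q)\quad\Longrightarrow\quad
Q'^*\subset Q^*,\quad \rk Q'\le\rk Q .
\end{equation}

{\it Disks.} Mark the squares of generation $-E$, of which there are at most
four. Mark also every square whose rank is less than that of its parent square.
A marked square $Q$ gives a disk with centre $c_Q$ and radius $2\ell(Q)$. Its
{\it successors} are its maximal marked proper subsquares. If $\rk Q>0$, they
partition the knots of $Q$. If $\rk Q=0$, we attach the only knot of $Q$ as a
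leaf. We add a root with centre $z_0$ and radius $32\ell_{-E}$. The resulting
tree satisfies (a), because $\sqrt2+16/32<2$ and $2\sqrt2+16<32$.

Suppose that $Q,Q'$ are marked, $s(Q')\ge s(Q)+2$, and $\Omega_Q$ meets
$\Omega_{Q'}$. Then (\ref{rank}) applies to $Q$ and the parent square of $Q'$,
so $\rk Q'<\rk Q$. The marked squares with $x\in\Omega_Q$, for a given $x$,
therefore belong to at most $2H$ generations. Their number is $O(K^2H)$.

{\it Position of the successors.} Fix a marked $Q$ of positive rank. Let
$Q_\circ\subset Q$ be a smallest square of the same rank, and put
$c=c_{Q_\circ}$. Let $Q'$ be a successor of generation $s$, and let $\hat Q$ be
its parent square. Then $\rk\hat Q=\rk Q$, so $s\le s(Q_\circ)+1$. Each of the
sets $\hat Q^*$, $Q_\circ^*$ contains more than half of the knots in $Q^*$.
Hence they intersect, and
\[
|c_{Q'}-c|\le64\sqrt2\,(4K+1)\ell_s\le380K\ell_s .
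\]
In particular, $Q$ has $O(K^2)$ successors in each generation. Call $Q'$
{\it regular} if $s<s(Q_\circ)$. In that case $|c_{Q'}-c|>3K\ell_s$ by
(\ref{rank}), because $\rk Q_\circ>\rk Q'$. So for a regular successor
\begin{equation}\label{pos}
U_{Q'}(8)\subset\{x:\ \ell_s\le|x-c|\le\ell_{s-m_0}\}.
\end{equation}

{\it Rings.} A {\it block} of $Q$ is an interval $J=[a,a+m)$ that contains the
generation of a regular successor, where $m\ge m_0$ is a power of two, $m$
divides $a$, and $a\ge s(Q)+4Km$. It gives a ring with centre $c$ and radii
$r=\ell_{a+2m}$, $R=\ell_{a-m}$. If $m>m_0$, its children are those halves of
$J$ that are blocks. If $m=m_0$, they are the regular successors with
generation in $J$. The children of $Q$ are now the maximal blocks and the
remaining successors.

Property (a) for the children of a ring follows from (\ref{pos}) and from
$32^{m/2}\ge8$. The set $\Omega_J$ has radii $\ell_{a+(3K+2)m}$ and
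$\ell_{a-(3K+1)m}\le\ell(Q)/2$. Thus $\Omega_J\subset U_Q(1)$, which gives (a)
for the children of $Q$.

There are $O(\lambda)$ possible lengths $m$. For each of them a point lies in
$\Omega_J$ for $O(K)$ blocks of $Q$. Since $\Omega_J\subset\Omega_Q$, the total
overlap is $O(K^3H\lambda)$. A maximal block has $a<s(Q)+(8K+1)m$, so $Q$ has
$O(K\lambda)$ of them. A remaining successor has $s<s(Q)+(4K+1)m_0$ or
$s\ge s(Q_\circ)$, so there are $O(K^3m_0)$ of them. A ring has $O(K^2m_0)$
children. This proves (b).

{\it Height.} Delete, simultaneously, all cells that contain more than half of
the knots of their parent. Attach every surviving vertex to its nearest
surviving ancestor. Each surviving cell below the root halves the number of
knots, which gives (c). Property (a) and the bound on the overlap are
preserved. A cell has at most one deleted child, so the deleted cells form
chains. The cells of one chain share a knot, so its length is at most the
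overlap. Hence the number of children remains $\lambda^{O(1)}$.

{\it Cost.} A rank is found by counting the knots in a square, which takes
$O(\log^2N)$ comparisons in a range tree. Each comparison is the sign of a sum
of three floating point numbers. A knot lies in at most $H$ marked squares, and
each of them is found by bisection on $s$ with $O(\lambda)$ evaluations of the
rank. For $Q_\circ$ we take the parent square of a smallest successor. Each
successor gives rise to $O(\lambda)$ blocks, and the tree is assembled by
sorting.
\end{proof}

\subsection{Products over a range of indices}

The next lemma is a multipole evaluation \cite{gr}, combined with prefix sums
over the indices.

\begin{lemma}\label{prod}
After $Nq\lambda^{O(1)}$ operations of preprocessing, any nonzero product
$\prod_{\tau<i\le n}(x-z_i)$ can be computed with relative error at most
$\eta/4$ in $q\lambda^{O(1)}$ operations. Here $x$ is given as a knot plus a
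complex floating point number.
\end{lemma}

\begin{proof}
In each cell list the knots by increasing index. For $1\le m\le q$ store the
prefix sums of $((z_i-c_v)/R_v)^m$. For a ring store also the prefix sums of
$(r_v/(z_i-c_v))^m$ and the prefix products of $c_v-z_i$.

Given $x$, descend from the root. Pass through a cell if $x\in U_v(2)$, stop if
$x\notin U_v(4)$, and do either in between. By (b) we stop at no more than
$\Lambda^2$ vertices, and they partition the knots. A leaf contributes at most
one factor, which we compute directly. In a cell with $|x-c_v|>2R_v$ we use
\[
x-z_i=(x-c_v)\exp\Bigl(-\sum_{m\ge1}\frac1m
\Bigl(\frac{R_v}{x-c_v}\Bigr)^m\Bigl(\frac{z_i-c_v}{R_v}\Bigr)^m\Bigr),
\]
and in a ring with $|x-c_v|<r_v/2$ we use
\[
x-z_i=(c_v-z_i)\exp\Bigl(-\sum_{m\ge1}\frac1m
\Bigl(\frac{x-c_v}{r_v}\Bigr)^m\Bigl(\frac{r_v}{z_i-c_v}\Bigr)^m\Bigr).
\]
Truncate the series at $m=q$. The product over the knots of $v$ with
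$\tau<i\le n$ is then obtained from the tables by two binary searches and
$O(q)$ operations. The argument of the exponential has modulus at most $N+1$.
We divide it by $2^H$, sum $d'$ Taylor terms and square $H$ times.

Truncation changes the arguments by at most $(N+1)2^{-q}\le\eta/1024$ in total.
The tabulated sums have terms of modulus at most one. So rounding causes an
absolute error $((N+1)q)^{O(1)}2^{-d'}$ in the arguments, and a relative error
of the same form elsewhere. This is below $\eta/8$ when $C$ is large.
\end{proof}

In particular, each $b_j^{(n)}$ is available with relative error at most
$\eta$. We also apply Lemma \ref{prod} to
\[
g_{\tau,n}(x)=\prod_{\tau<i\le n}(x-z_i)^{-1},
\]
when this function has no pole in $U_v(8)$. The points $x$ will be equispaced
on a boundary circle of $U_v(2)$ or $U_v(4)$. If the circle has radius $\rho$,
the poles are at distance at least $\rho/2$ from it. Rounding $x-c_v$ therefore
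changes $g_{\tau,n}(x)$ by a relative amount $O(N2^{-d'})$, and we obtain the
value at the exact point with relative error at most $\eta/2$.

For a real function $\psi$, let $\osc_v\psi$ be its maximum minus its minimum
on $U_v(4)$.

\begin{lemma}\label{encl}
If $g=g_{\tau,n}$ has no pole in $U_v(8)$, then $O(H)$ evaluations of $g$ give
integers $g^-,g^+$ such that
\[
g^-\le\log|g|\le g^+\ \text{ on }U_v(4),\qquad
g^+-g^-\le3\osc_v\log|g|+16 .
\]
\end{lemma}

\begin{proof}
Take $8H$ equispaced points on each boundary circle of $U_v(4)$. At each of
them find an integer within $1$ of $\log|g|$. Let $k^-$ and $k^+$ be the least
and the greatest of these integers, and put $g^\pm=k^\pm\pm(k^+-k^-+5)$. The
second inequality follows from $k^+-k^-\le\osc_v\log|g|+2$.

On each circle the logarithmic series of the factors converge with ratio at
most $1/2$. So $\log|g|$ is within $(N+1)2^{-H}\le1$ of a real trigonometric
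polynomial $\Theta$ of degree $H$. Let $\omega=\max\Theta-\min\Theta$.
Bernstein's inequality gives $|\Theta'|\le H\omega/2$, so $\Theta$ differs by
at most $\omega/4$ from its value at the nearest sample point. These values lie
in $[k^--2,k^++2]$, and hence $\omega\le2(k^+-k^-+4)$. It follows that
$g^-\le\log|g|\le g^+$ on the boundary. The maximum principle extends this to
$U_v(4)$.
\end{proof}

\subsection{Merging}

We replace many terms by a few weights on circles, in the manner of
\cite{anderson}. For a cell $v$ let $\Gamma_v$ consist of $q$ equispaced points
on each boundary circle of $U_v(2)$. For $\zeta\in\Gamma_v$ put
\[
k_\zeta(x)=\pm\frac1q\,\frac{\zeta-c_v}{\zeta-x},
\]
with the plus sign on the outer circle and the minus sign on the inner one.
Write $\|\varphi\|_v=\max_{U_v(4)}|\varphi|$.

\begin{lemma}\label{quad}
If $x\in U_v(1)$ and $\varphi$ is holomorphic near $U_v(4)$, then
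\[
\sum_{\zeta\in\Gamma_v}|k_\zeta(x)|\le3,\qquad
\Bigl|\varphi(x)-\sum_{\zeta\in\Gamma_v}k_\zeta(x)\varphi(\zeta)\Bigr|
\le\eta\|\varphi\|_v .
\]
\end{lemma}

\begin{proof}
We have $|k_\zeta(x)|\le2/q$ on the outer circle and $|k_\zeta(x)|\le1/q$ on
the inner one. Let $\Phi(\zeta)=\varphi(\zeta)(\zeta-c_v)/(\zeta-x)$. By
Cauchy's formula, $\varphi(x)$ is the mean of $\Phi$ over the outer circle,
minus its mean over the inner circle if there is one. Let $\rho$ be the radius
of either circle. For $\rho/\sqrt2\le|\zeta-c_v|\le\sqrt2\rho$ the function
$\Phi$ is holomorphic and bounded by $4\|\varphi\|_v$. Its $m$th Fourier
coefficient on the circle is thus at most $4\cdot2^{-|m|/2}\|\varphi\|_v$ in
modulus. The error of the $q$-point mean involves only the nonzero multiples
$m$ of $q$, so it is at most $16\cdot2^{-q/2}\|\varphi\|_v=\eta\|\varphi\|_v/2$.
\end{proof}

\section{New algorithm}

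A vertex is {\it active} at step $n$ if it contains a knot $z_j$ with $j\le n$
and $f_j\ne0$. Inactive vertices are ignored. Let $n_0$ be the first step at
which the root is active. Before that step, or if all $f_j$ vanish, we return
zero.

A {\it record} of a vertex $v$ at step $n$ is a triple $(u^-,u^+,\sigma)$. The
integers $u^\pm$ are to enclose $\log\max_{z_j\in v}|b_j^{(n)}|$. The
functional $\sigma(\varphi)=\sum_\zeta\beta_\zeta\varphi(\zeta)$ is to
approximate $\sum_{z_j\in v}b_j^{(n)}\varphi(z_j)$. Here $\zeta$ runs over
$\Gamma_v$ for a cell and is the knot itself for a leaf. Only the weights
$\beta_\zeta$ are computed, and we put $\|\sigma\|=\sum|\beta_\zeta|$.

At each step some cells are {\it opened}, which means that their children are
examined. Every cell stores the last step $\tau$ at which it was opened and the
record made for it at the end of that step. Records at step $n$ arise in three
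ways.

\medskip
\noindent{\it Leaf.} For $v=z_j$ compute the weight $b_j^{(n)}$ with relative
error at most $\eta$. Find an integer $k$ within $1$ of $\log|b_j^{(n)}|$ and
set $u^\pm=k\pm1$.

\medskip
\noindent{\it Advance.} Take a copy of the stored record of the cell $v$, and
let $g=g_{\tau,n}$. Replace $u^\pm$ by $u^\pm+g^\pm$, using Lemma \ref{encl},
and replace $\beta_\zeta$ by $\beta_\zeta g(\zeta)$. The stored record is not
changed.

\medskip
\noindent{\it Rebuild.} From the records at step $n$ of the active children $w$
of $v$ compute
\begin{equation}\label{rebuild}
u^+=\max_wu_w^+,\qquad u^-=\max_wu_w^-,\qquad
\beta_\zeta=\sum_w\sigma_w(k_\zeta),\quad\zeta\in\Gamma_v .
\end{equation}
If $v$ was advanced earlier in this step and that gave a larger $u^-$, keep the
larger value. Store the new record and set $\tau:=n$.

\medskip
Given a number $T$, we call a record of $v$ {\it wide} if
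\begin{equation}\label{wide}
u^+-u^->\frac{h(v)}{2H}\,(T-u^-+D).
\end{equation}
The number $T$ will be an upper bound for $\log M_n$. So the smaller the terms
of a cell are compared with $M_n$, the less precisely we insist on knowing
them.

\bigskip
\noindent{\large\bf Algorithm III}\nopagebreak

\medskip
\noindent Build the tree and the tables of Lemmas \ref{tree} and \ref{prod}.
For $n=n_0,\dots,N$ do the following.
\begin{enumerate}
\item Descending from the root, open every active cell $v$ with
$z_n\in U_v(8)$. Let $\mathcal F$ be the set of unopened active children of the
opened cells. Give them records by {\it Leaf} or {\it Advance}. Set
$T:=\max_{w\in\mathcal F}u_w^+$.
\item While some cell in $\mathcal F$ has a wide record, open it and replace it
in $\mathcal F$ by its active children. Give them records by {\it Leaf} or
{\it Advance}, and set $T:=\min(T,\max_{w\in\mathcal F}u_w^+)$.
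\item {\it Rebuild} all opened cells, children before parents.
\item Let $\tilde B_n$ be the sum of the weights of the root. Update $A_n$ and
return $A_n\tilde B_n$ rounded to $d$ bits. For real data return its real part.
\end{enumerate}

The root is always opened in stage 1. Stage 2 terminates, since it opens each
cell at most once. We denote the final value of $T$ at step $n$ by $T_n$.

Every use of {\it Advance} is legitimate. Indeed, a cell $v$ is opened at the
step when it becomes active. By (a) it is opened again at every later step $i$
with $z_i\in U_v(8)$. So if $v$ is advanced at step $n$, then $g_{\tau,n}$ has
no pole in $U_v(8)$. In particular no knot of $v$ has its index in $(\tau,n]$,
and
\begin{equation}\label{shift}
b_j^{(n)}=b_j^{(\tau)}g_{\tau,n}(z_j)\qquad\text{for all }z_j\in v .
\end{equation}

\section{Error analysis}

\begin{theor}
Let the knots be distinct, and let the data and the arithmetic be as in
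Section 1. Then the results of Algorithm III satisfy {\rm(\ref{stab})} with
\[
|\delta_j^{(n)}|\le\eps+\eps^2,\qquad 0\le j\le n\le N .
\]
For real data the $\delta_j^{(n)}$ can be taken real.
\end{theor}

\begin{proof}
{\it The enclosures.} By induction, using Lemma \ref{encl} and (\ref{shift}),
every record of $v$ at step $n$ satisfies
\begin{equation}\label{valid}
u^-\le\log\max_{z_j\in v}|b_j^{(n)}|\le u^+ .
\end{equation}
The vertices of $\mathcal F$ contain all knots with $b_j^{(n)}\ne0$. So
$T\ge\log M_n\ge u^-$ at all times. A leaf has $u^+-u^-=2<D/(2H)$ and is never
wide. Hence no record in $\mathcal F$ is wide after stage 2.

We claim that a record rebuilt at step $n$ satisfies
\begin{equation}\label{narrow}
u^+-u^-\le\frac{h(v)-1}{2H}\,(T_n-u^-+D).
\end{equation}
Take a child $w$ with $u_w^+=u^+$. Either $w$ is in the final set $\mathcal F$
and is not wide, or it was rebuilt and satisfies (\ref{narrow}) by induction.
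As $h(w)\le h(v)-1$, in both cases (\ref{narrow}) holds for $v$ with $u_w^-$ in
place of $u^-$. Increasing $u_w^-$ to $u^-$ preserves the inequality, because
the coefficient on the right is less than one.

For the root we have $u^+=\max_{w\in\mathcal F}u_w^+\ge T_n$. So (\ref{narrow})
gives $u^+-u^-\le\frac12(u^+-u^-+D)$, that is, $u^+-u^-\le D$. Therefore
\begin{equation}\label{top}
\log M_n\le T_n\le u^+_{\rm root}\le\log M_n+D .
\end{equation}

{\it The weights.} Say that a record of $v$ at step $n$ has {\it grade}
$\gamma$ if
\[
\|\sigma\|\le\gamma n_v2^{u^+},\qquad
\Bigl|\sigma(\varphi)-\sum_{z_j\in v}b_j^{(n)}\varphi(z_j)\Bigr|
\le\eta\gamma n_v2^{u^+}\|\varphi\|_v
\]
for all $\varphi$ holomorphic near $U_v(4)$. The record of a leaf has grade $2$.

{\it Advance} turns grade $\gamma$ into grade $2\gamma$. To see this, apply the
stored estimate to $g\varphi$, and use (\ref{shift}) and $\|g\|_v\le2^{g^+}$.
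With the exact weights $\beta_\zeta g(\zeta)$ the new record would have grade
$\gamma$. The computed weights have relative errors at most $\eta$, which at
most doubles both bounds.

{\it Rebuild} turns records of grade $\gamma$ into one of grade $4\gamma$. Put
$G=\gamma n_v2^{u^+}$, so that $\sum_w\|\sigma_w\|\le G$. Let $x$ be a point of
$\sigma_w$ and let $\zeta\in\Gamma_v$. By (a), $x\in U_v(1)$ and
$\zeta\notin U_w(8)$. Hence $|\zeta-c_v|$ and $|x-c_w|$ are both at most
$2|\zeta-x|$, where $c_w=x$ for a leaf. So
\[
\zeta-x=(\zeta-c_v)+(c_v-c_w)-(x-c_w),
\]
and with it $k_\zeta(x)$, is computed with relative error $O(2^{-d'})$. Each
weight in (\ref{rebuild}) is a sum of at most $2q(N+1)$ products. By the first
bound of Lemma \ref{quad}, the rounding errors of all the weights add up to at
most $\eta G$, and $\|\sigma\|\le(3+\eta)G$. The error in $\sigma(\varphi)$ has
three parts: the errors of the children, the quadrature error of Lemma
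\ref{quad}, and these rounding errors. Each is at most $\eta G\|\varphi\|_v$.

Only rebuilt records are stored. By induction on the height, every record of
$v$ has grade $8^{h(v)}$, and the stored ones have grade $8^{h(v)}/2$,
regardless of the number of steps.

{\it The result.} Take $\varphi=1$ at the root and include the rounding errors
of the final sum. By (\ref{top}) and (\ref{par}),
\[
|\tilde B_n-B_n|\le2\eta\,8^H(N+1)2^DM_n\le\tfrac12\eta\,2^{204H}M_n
\le\tfrac18\eps^2M_n .
\]
Let $y_j=A_nb_j^{(n)}$ be the terms of (\ref{p}), and let $S=\sum_j|y_j|$.
Computing $A_n$ and multiplying by it adds a relative error of at most $\eta$.
So before the last rounding the error is at most $\eps^2S/2$. This also holds
for the values $f_kt^n$ set aside in Section 2, where (\ref{p}) has a single
term. After the rounding, the error $\Delta=\tilde p_n(z;t)-p_n(z;t)$ satisfies
$|\Delta|\le(\eps+\eps^2)S$. Now (\ref{stab}) holds with
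$\delta_j^{(n)}=\Delta\,\overline{y_j}/(|y_j|S)$ for $y_j\ne0$ and
$\delta_j^{(n)}=0$ otherwise.
\end{proof}

{\bf Remark.} The term $\eps$ comes only from rounding the result to the input
format. As in \cite{skw}, the perturbations may depend on $n$.

\section{Complexity analysis}

\begin{theor}
Under the assumptions of Theorem 1, Algorithm III performs
$Nd^2\lambda^{O(1)}$ operations on numbers with $O(d+\log N)$-bit mantissas.
The implied constants are absolute.
\end{theor}

We have to count the openings. We attach to each dyadic interval of steps a
measure on the plane whose mass is less than the length of the interval. An
opening will then be charged to a nearby knot, to this measure, or to the
decrease of a bounded quantity. We use Jensen's formula and Harnack's
inequality, for which see \cite{ransford}.

A {\it transition} of a cell $v$ is a pair $\tau<n$ of consecutive steps at
which $v$ is opened. We assign it to the smallest dyadic interval
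$\{a2^m,\dots,(a+1)2^m-1\}$ containing $\tau$ and $n$. Then $\tau$ is the last
opening of $v$ in the left half, and $n$ is the first in the right half. So at
most one transition of $v$ is assigned to each interval.

Let $I$ be the part of a dyadic interval that lies in $\{n_0,\dots,N\}$, and
let $n_1=\max I$. For $k\in I$ define
\[
P_k(x)=2^{-T_k}\prod_{k<i\le n_1}(x-z_i),\qquad
F=\Bigl(\sum_{k\in I}|P_k|^2\Bigr)^{1/2},\qquad
\psi_k=\log\frac{F}{|P_k|}\ge0 .
\]
Since $P_{n_1}$ is a nonzero constant, $\ln F$ is smooth and subharmonic. Let
$\nu_I$ be its Riesz measure, whose density is the Laplacian of $\ln F$ divided
by $2\pi$. Jensen's formula says that, for any centre $c$,
\begin{equation}\label{jensen}
\frac{d}{dy}\Bigl(\text{mean of $\log F$ on }|x-c|=2^y\Bigr)
=\nu_I(\{|x-c|<2^y\}).
\end{equation}
Letting $y\to\infty$ gives $\nu_I(\mathbb C)=\max_k\deg P_k<|I|$.

A transition of $v$ assigned to this interval is {\it good} if $\Omega_v$
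contains no $z_i$ with $i\in I$ and $\nu_I(\Omega_v)\le1/4$. Otherwise it is
{\it bad}. If $v$ is opened at step $k$, put
\[
e_k=T_k-u^-+D\ge D,
\]
where $u^-$ belongs to the record of $v$ rebuilt at that step.

\begin{lemma}\label{key}
For a good transition $\tau<n$ of a cell $v$,
\[
\osc_v\log|g_{\tau,n}|\le\frac{40}{K}(e_\tau+e_n)+1 .
\]
\end{lemma}

\begin{proof}
Write $g=g_{\tau,n}$ and $c=c_v$. The function $\log|g|$ differs from
$\psi_\tau-\psi_n$ by a constant.

Let $k\in\{\tau,n\}$. By (\ref{valid}) there is a knot $z_j\in v$ with
$\log|b_j^{(k)}|\ge T_k+D-e_k$. We have $j\le k$ and $j\notin I$, so
$j<\min I$. For all $i\in I$ it follows that
$b_j^{(n_1)}P_i(z_j)=2^{-T_i}b_j^{(i)}$, and by (\ref{top}) these numbers have
modulus at most one. Hence $|b_j^{(n_1)}|F(z_j)\le2^{H/2}$, and
$\psi_k(z_j)\le H/2+T_k-\log|b_j^{(k)}|$. Therefore
\begin{equation}\label{small}
\min_{U_v(1)}\psi_k\le e_k,\qquad k\in\{\tau,n\}.
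\end{equation}

{\it Case 1: $v$ is a disk.} Let $Y$ be the harmonic function on $\Omega_v$
with boundary values $\log F$. Then $Y\ge\log F$. No $P_i$ vanishes in
$\Omega_v$, so the functions
\[
\chi_i=Y-\log|P_i|=(Y-\log F)+\psi_i,\qquad i\in I,
\]
are harmonic and nonnegative. By (\ref{jensen}), the mean of $Y-\log F$ on the
circle $|x-c|=KR_v/2$ is at most $1/4$. Choose a point $x^*$ on this circle
where $Y-\log F\le1/4$, and choose $i$ that maximizes $|P_i(x^*)|$. Then
$\chi_i(x^*)\le1/4+H/2\le H$. Harnack's inequality gives
\[
Y-\log F\le\chi_i\le9H\qquad\text{for }|x-c|\le KR_v/2 .
\]
Together with (\ref{small}) this shows that
$\min_{U_v(4)}\chi_k\le e_k+9H\le2e_k$ for $k\in\{\tau,n\}$. By Harnack's
inequality again,
\[
\max_{U_v(4)}\chi_k\le\Bigl(\frac{K+4}{K-4}\Bigr)^2\min_{U_v(4)}\chi_k
\le\Bigl(1+\frac{20}K\Bigr)\min_{U_v(4)}\chi_k .
\]
So $\osc_v\chi_k\le40e_k/K$. The assertion follows from
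$\psi_\tau-\psi_n=\chi_\tau-\chi_n$.

{\it Case 2: $v$ is a ring.} Put $\mu=\log(R_v/r_v)\ge4$. Let $x\in U_v(4)$ and
$i\in I$. Since $z_i\notin\Omega_v$, one of the numbers $|x-c|$, $|z_i-c|$ is
at most $4\cdot16^{-K}$ times the other. So $\log|x-z_i|$ is within
$8\cdot16^{-K}$ of the logarithm of the larger one. Let $m_k$ be the number of
zeros of $P_k$ in the hole of $\Omega_v$. Summing over the zeros, we find
constants $a_k$ such that
\begin{equation}\label{radial}
\bigl|\log|P_k(x)|-m_k\log|x-c|-a_k\bigr|\le\tfrac12,\qquad
x\in U_v(4),\ k\in I .
\end{equation}
Hence on $U_v(4)$ the function $\log F$ is within $1/2$ of a function of
$|x-c|$, and $\psi_k$ is within $1$ of such a function.

Let $k\in\{\tau,n\}$. For the circles $|x-c|=2^y$ contained in $\Omega_v$, let
$\Psi_k(y)\ge0$ be the mean of $\psi_k$. By (\ref{small}),
$\Psi_k(y_k)\le e_k+2\le2e_k$ at some $y_k$ whose distance from both ends of
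the range of $y$ is at least $K\mu$. Jensen's formula gives
\[
\Psi_k'(y)=\nu_I(\{|x-c|<2^y\})-m_k,
\]
so $\Psi_k'$ varies by at most $1/4$ over this range. It follows that
\[
|\Psi_k'(y)|\le\frac14+\frac{2e_k}{K\mu}\qquad\text{for all such }y .
\]
Otherwise $\Psi_k'$ would have constant sign and modulus greater than
$2e_k/(K\mu)$, and one of the numbers $\Psi_k(y_k\pm K\mu)$ would be negative.

The nonnegative integer $m=m_\tau-m_n=\Psi_n'-\Psi_\tau'$ is therefore at most
$1/2+2(e_\tau+e_n)/(K\mu)$. Being an integer, it is at most
$4(e_\tau+e_n)/(K\mu)$. Finally, by (\ref{radial}),
\[
\osc_v\log|g|\le m(\mu+4)+1\le2m\mu+1\le\frac8K(e_\tau+e_n)+1 ,
\]
which proves the lemma.
\end{proof}

\noindent{\it Proof of Theorem 2.} Consider a good transition $\tau<n$ of a
cell $v$ of height $h$. Since $z_n\notin\Omega_v$, the cell was not opened in
stage 1 of step $n$. It was advanced to a record with bounds $\hat u^\pm$,
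which was found wide for some $T\ge T_n$. The rebuilt record has
$u^-\ge\hat u^-$, so $e_n\le T-\hat u^-+D$. From (\ref{wide}), from
(\ref{narrow}) at step $\tau$, and from Lemmas \ref{encl} and \ref{key} we get
\[
\frac h{2H}\,e_n<\hat u^+-\hat u^-
\le\frac{h-1}{2H}\,e_\tau+\frac{120}K(e_\tau+e_n)+19 .
\]
Multiply by $2H$. We have $240H/K=0.12$, and $38H\le0.095(e_\tau+e_n)$ because
$e_\tau,e_n\ge200H$. Hence $he_n\le(h-1)e_\tau+\frac14(e_\tau+e_n)$, and so
\begin{equation}\label{contr}
e_n\le\frac{h-3/4}{h-1/4}\,e_\tau\le\Bigl(1-\frac1{2H}\Bigr)e_\tau .
\end{equation}

By (\ref{narrow}), $e_k\le2(T_k-u^++D)$ at every opening. Every nonzero
$b_j^{(k)}$ satisfies $\bigl|\log|b_j^{(k)}|\bigr|=O((N+1)E)$. So (\ref{valid})
and (\ref{top}) give $D\le e_k\le2^{O(\lambda)}$. By (\ref{contr}), a cell can
have only $O(H\lambda)$ good transitions in a row.

Now we count the bad transitions. By (b), at most $\Lambda|I|$ of the sets
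$\Omega_v$ contain a knot with index in $I$. Also
$\sum_v\nu_I(\Omega_v)\le\Lambda|I|$, so at most $4\Lambda|I|$ of them have
$\nu_I(\Omega_v)>1/4$. Thus at most $5\Lambda|I|$ bad transitions are assigned
to one interval. There are fewer than $H$ lengths of intervals, which gives at
most $5\Lambda H(N+1)$ bad transitions in all. The number of cells, and hence
of first openings, is at most $H(N+1)$. The total number of openings is
therefore
\[
O(\Lambda H^2\lambda N)=N\lambda^{O(1)} .
\]

One opening involves at most $\Lambda$ children. Each child needs $O(q)$
applications of Lemma \ref{prod} and $O(q^2)$ operations in (\ref{rebuild}). To
run stage 2 we keep $\mathcal F$ in two heaps. The first is ordered by $u^+$.
The second is ordered by $u^--D+2H(u^+-u^-)/h(v)$, which exceeds $T$ exactly
when the record is wide. This adds $O(\lambda)$ operations per child. So an
opening costs $q^2\lambda^{O(1)}$ operations. The preprocessing and stage 4
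cost $Nq\lambda^{O(1)}$ in total. Since $q=O(d+\lambda)$, the theorem follows.
\domek

\medskip
{\bf Remark.} We have not optimized the constants in (\ref{par}) or the
exponent of $\lambda$, and both are large. Algorithm III has not been
implemented, and we do not claim that it is faster than Algorithm II for
problems of practical size.

\begin{thebibliography}{99}\small

\bibitem{anderson} C. R. Anderson, An implementation of the fast multipole
method without multipoles, {\it SIAM J. Sci. Statist. Comput.} 13 (1992),
923--947.

\bibitem{arya} S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman and A. Y. Wu,
An optimal algorithm for approximate nearest neighbor searching in fixed
dimensions, {\it J. ACM} 45 (1998), 891--923.

\bibitem{bs} A. Bostan and \'E. Schost, Polynomial evaluation and interpolation
on special sets of points, {\it J. Complexity} 21 (2005), 420--446.

\bibitem{camargo} A. P. de Camargo, Rounding error analysis of divided
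differences schemes: Newton's divided differences; Neville's algorithm;
Richardson extrapolation; Romberg quadrature; etc., {\it Numer. Algorithms} 85
(2020), 591--606.

\bibitem{dgr} A. Dutt, M. Gu and V. Rokhlin, Fast algorithms for polynomial
interpolation, integration, and differentiation, {\it SIAM J. Numer. Anal.} 33
(1996), 1689--1711.

\bibitem{gr} L. Greengard and V. Rokhlin, A fast algorithm for particle
simulations, {\it J. Comput. Phys.} 73 (1987), 325--348.

\bibitem{higham} N. J. Higham, {\it Accuracy and Stability of Numerical
Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{higham04} N. J. Higham, The numerical stability of barycentric
Lagrange interpolation, {\it IMA J. Numer. Anal.} 24 (2004), 547--556.

\bibitem{im} R. Imbach and G. Moroz, Fast evaluation and root finding for
polynomials with floating-point coefficients, arXiv:2302.06244.

\bibitem{khiar} Y. Khiar, E. Mainar, E. Royo-Amondarain and B. Rubio, On the
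accurate computation of the Newton form of the Lagrange interpolant,
arXiv:2312.14483.

\bibitem{ks} A. Kobel and M. Sagraloff, Fast approximate polynomial multipoint
evaluation and applications, arXiv:1304.8069.

\bibitem{moroz} G. Moroz, New data structure for univariate polynomial
approximation and applications to root isolation, numerical multipoint
evaluation, and other problems, arXiv:2106.02505.

\bibitem{pt} V. Y. Pan and E. P. Tsigaridas, Nearly optimal computations with
structured matrices, arXiv:1404.4768.

\bibitem{ransford} T. Ransford, {\it Potential Theory in the Complex Plane},
Cambridge University Press, 1995.

\bibitem{st} D. D. Sleator and R. E. Tarjan, A data structure for dynamic
trees, {\it J. Comput. System Sci.} 26 (1983), 362--391.

\bibitem{skw} A. Smoktunowicz, P. Kosowski and I. Wr\'obel, How to overcome the
numerical instability of the scheme of divided differences?,
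arXiv:math/0407195.

\bibitem{swk} A. Smoktunowicz, I. Wr\'obel and P. Kosowski, A new efficient
algorithm for polynomial interpolation, {\it Computing} 79 (2007), 33--52.

\end{thebibliography}
\end{document}
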